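\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fs}[1]{\F^{(sparse)}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Deep neural networks and functions of low local
dimensionality: a short proof of the rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kohler, Krzy\.zak and Langer proved that least squares estimates based
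on sparse deep neural networks converge at the rate $n^{-2p/(2p+d^*)}$,
up to a logarithmic factor, when the regression function has local
dimensionality $d^*$ and pieces of smoothness $p$. Their proof passes
through network approximations of the ReLU function, of B-splines and of
multivariate adaptive regression splines. We give a short,
self-contained proof that needs none of these. A squashing function is a
distribution function. Hence a piecewise Taylor polynomial whose
hyperplanes are suitably displaced at random has as its expectation a
sum of products of neurons and coordinates, and each such product is
approximated by one small network. The argument also allows smaller
networks and gives a smaller power of the logarithm.
\end{abstract}

\noindent{\itshape Keywords:} curse of dimensionality, deep neural
networks, nonparametric regression, random shifts, rate of convergence.

\section{Introduction}

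\subsection{Nonparametric regression}
Much of the statistical theory of deep neural networks concerns
regression with random design. One observes independent copies
$(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ takes values in
$\R^d$ and $Y$ is real and square integrable. From these data one builds
an estimate $m_n$ of $m(x)=\EXP\{Y\mid X=x\}$, whose quality is measured
by the $L_2$ error
\[
\int |m_n(x)-m(x)|^2\,\PROB_X(dx).
\]
Background can be found in \citet{GKKW02}.

\subsection{Rate of convergence}
How fast this error can decrease depends on the smoothness of $m$.

\begin{definition}\label{de1}
Write $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. A real function $f$ on a
Euclidean space is \textbf{$(p,C)$-smooth} if each of its partial
derivatives $Df$ of order $q$ exists and obeys
$|Df(x)-Df(z)|\le C\|x-z\|^s$ for all $x$ and $z$.
\end{definition}

For such functions of $d$ variables the minimax rate is
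$n^{-2p/(2p+d)}$ \citep{Sto82}.

\subsection{Curse of dimensionality}
This rate deteriorates as $d$ grows, and only further assumptions on $m$
can improve it. Neural network estimates take advantage of several such
assumptions. The best known one is that $m$ is a composition of
functions of few variables \citep{BK19,SH20,KL21}.

\subsection{Low local dimensionality}
\citet{KKL22} proposed a different assumption. The function is a sum of
pieces, each of which lives on a polytope and uses few coordinates, and
near the faces of the polytopes it is only bounded from above and below.

\begin{definition}\label{de2}
A function $f:\R^d\to\R$ has \textbf{local dimensionality}
$d^*\in\{1,\dots,d\}$ on a set $S$, with order $(K_1,K_2)$,
$\PROB_X$-border $\epsilon$ and borders $\delta_{i,k}>0$, if the
following holds. For $1\le i\le K_1$ and $1\le k\le K_2$ there are
$a_{i,k}\in\R^d$ with $\|a_{i,k}\|\le1$, numbers $b_{i,k}$, sets
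$J_k\subseteq\{1,\dots,d\}$ of size $d^*$ and functions
$f_k:\R^{d^*}\to\R$ such that the polytopes
\[
P_k^{\pm}=\{x\in\R^d:\ a_{i,k}^Tx\le b_{i,k}\pm\delta_{i,k}
\text{ for } i=1,\dots,K_1\}
\]
satisfy
\begin{equation}\label{eq:sandwich}
\sum_{k=1}^{K_2}f_k(x_{J_k})\,\ind_{P_k^-}(x)\ \le\ f(x)\ \le\
\sum_{k=1}^{K_2}f_k(x_{J_k})\,\ind_{P_k^+}(x)\qquad(x\in S),
\end{equation}
and the set $\Delta=\bigcup_{k}(P_k^+\setminus P_k^-)$ satisfies
$\PROB_X(\Delta\cap S)\le\epsilon$.
\end{definition}

Here $x_J$ lists the coordinates of $x$ with index in $J$. Sets $J_k$
with fewer than $d^*$ elements are covered by adding dummy variables.

\subsection{Main results}
Theorem 1 of \citet{KKL22} says that under this assumption a sparse
neural network estimate attains the $d^*$-dimensional rate up to a
factor $(\log n)^3$. We give a simpler proof, for the same estimate and
the same activation functions. What we prove is slightly stronger
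(Theorem~\ref{th1} and Remark~\ref{re1}).

The simplification comes from reading a neuron as a probability. If $Z$
has distribution function $y\mapsto\sigma(Ry)$, then
\begin{equation}\label{eq:idea}
\sigma\bigl(R(b-a^Tx)\bigr)=\PROB\{a^Tx+Z\le b\}.
\end{equation}
So replacing the indicators in a piecewise Taylor polynomial by neurons
is exactly the same as averaging over displacements of its hyperplanes.
Every displaced version is bounded, and every slightly displaced version
is accurate outside $\Delta$. The average inherits both properties.
This one observation deals with the faces of the polytopes, the faces of
the grid cells and the border region. Beyond it we use only Taylor's
theorem and elementary analysis and probability.

\subsection{Discussion of related results}
The only earlier proof of the theorem known to us is that of
\citet{KKL22}, whose results we number as in the arXiv version. In eight
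lemmas they construct networks for the identity, products, the ReLU
function, truncated linear functions, B-splines, and products and sums
of these. From this they derive an oracle inequality over a generalized
basis of multivariate adaptive regression splines. They then expand a
smoothed indicator of each polytope into $2^{K_1}$ basis functions and
invoke the approximation theory of tensor product splines. We keep only
the networks for the identity and for products. Their spline oracle
inequality (Theorem 2 there) is of independent interest and is neither
used nor reproved here.

Our ingredients have a history. Localized Taylor polynomials are the
basis of the approximation results of \citet{Yar17} and \citet{SH20}.
Partitions of unity made from differences of sigmoids appear in
\citet{Ana11} and \citet{CS13}. \citet{DLM21} combine the two for tanh
networks. Closest to our approximating function is that of
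\citet{Koh25}, who smooths a piecewise Taylor polynomial with logistic
neurons and bounds the error near the faces of the grid by a separate
lemma. \citet{KL21} and \citet{LWWZ26} obtain uniform bounds by
superposing several localized approximations. Piecewise smooth
regression functions are studied by \citet{IF22}.

The view \eqref{eq:idea} of a sigmoid as a noisy threshold is familiar
from stochastic networks \citep{AHS85}. Bounding an approximation error
by writing the approximant as an expectation is the method of
Bernstein's proof of the Weierstrass theorem
\citep[Section VII.1]{Fel71}. Our contribution is to apply this to the
polytopes and the grid together, which makes the splines unnecessary.

Our three lemmas are variants of known ones, and we prove them in full.
Lemma~\ref{le1} is an oracle inequality of the type in \citet{BCK09},
obtained by an exponential moment argument in the spirit of
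\citet{Bar91}. Lemma~\ref{le2} is the usual discretization of the
weights, as in \citet{BK19}. Lemma~\ref{le3} uses difference quotients
of $\sigma$ \citep[see][]{ST98} and carries the input and a partial
product from layer to layer, as does Lemma 6 of \citet{KKL22}. It is
shorter than that lemma because all our factors are bounded and need
only one layer.

\subsection{Notation}
We write $x^{(v)}$ for the coordinates of a vector, $\|x\|$ for its
Euclidean norm, and
\[
\|g\|_X^2=\int|g(x)|^2\,\PROB_X(dx),\qquad
T_\beta z=\max\{-\beta,\min\{z,\beta\}\}.
\]
The support of $\PROB_X$ is denoted by $S$ and will lie in
$Q=[-A,A]^d$. The covering number $\Nu(\epsilon,\G)$ is the least number
of closed balls of radius $\epsilon$ in $C(Q)$, with the supremum norm,
that cover $\G$. The logarithm to base $2$ is $\log$, and the natural
one is $\ln$.

Constants implied by $O(\cdot)$, and the threshold implied by ``large
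$n$'', depend only on the following quantities from Theorem~\ref{th1}:
$d$, $d^*$, $p$, $C$, $A$, $B$, $K_1$, $K_2$, $L$, $r$, $\sigma$,
$c_1,\dots,c_7$ and $\EXP\exp(c_4Y^2)$. In particular, the polytopes and
the $f_k$ may vary with $n$.

\subsection{Outline}
Section~\ref{se2} recalls the estimate, and Section~\ref{se3} states the
theorem. The Supplement contains the complete proof.

\section{Sparse neural network regression estimates}\label{se2}
The definitions in this section are those of \citet{KKL22}. Given an
activation function $\sigma$, applied componentwise, let
$\F(L,r,\alpha)$ consist of the functions
\[
U_L\circ\sigma\circ U_{L-1}\circ\dots\circ\sigma\circ U_0,
\]
where $U_0:\R^d\to\R^r$, $U_1,\dots,U_{L-1}:\R^r\to\R^r$ and
$U_L:\R^r\to\R$ are affine maps whose coefficients, including the
constant terms, lie in $[-\alpha,\alpha]$. These networks have $L$
hidden layers of $r$ neurons. A sparse network runs $M^*$ of them in
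parallel:
\[
\Fs{M^*,L,r,\alpha}=\Bigl\{\sum_{j=1}^{M^*}\mu_jg_j:\
g_j\in\F(L,r,\alpha),\ |\mu_j|\le\alpha\Bigr\}.
\]
We refer to all coefficients, the $\mu_j$ included, as weights.

The first $n_l=\lceil n/2\rceil$ observations are used for learning and
the other $n_t=n-n_l$ for testing. For every $M^*$ in
\[
\Pn=\{2^l:\ l=1,\dots,\lceil\log n\rceil\}
\]
let $\tilde m_{n_l,M^*}$ minimize the empirical $L_2$ risk
$\frac1{n_l}\sum_{i\le n_l}|Y_i-g(X_i)|^2$ over
$g\in\Fs{M^*,L,r,\alpha_n}$, exactly or up to an additive $1/n$. Put
$m_{n_l,M^*}=T_{\beta_n}\tilde m_{n_l,M^*}$. The estimate $m_n$ is the
one among these $\lceil\log n\rceil$ functions that has the smallest
empirical $L_2$ risk on the testing data. As usual, minimizers are
chosen measurably.

\section{Main result}\label{se3}
The activation function is taken from the following class, which
contains the logistic function $1/(1+e^{-x})$.

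\begin{definition}\label{de3}
A nondecreasing Lipschitz function $\sigma:\R\to[0,1]$ is
\textbf{$2$-admissible} if
\begin{itemize}
\item[(i)] $\sigma'$, $\sigma''$ and $\sigma'''$ exist and are
continuous and bounded;
\item[(ii)] $\sigma'(t_\sigma)\ne0$ and $\sigma''(t_\sigma)\ne0$ at some
point $t_\sigma$;
\item[(iii)] $1-\sigma(y)\le1/y$ and $\sigma(-y)\le1/y$ for all $y>0$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th1}
Let $c_1,\dots,c_7>0$, $A\ge1$ and $K_1,K_2\in\N$. Suppose that
$S\subseteq[-A,A]^d$ and
\begin{equation}\label{eq:tail}
\EXP\exp(c_4Y^2)<\infty .
\end{equation}
Suppose that $m$ has local dimensionality $d^*$ on $S$ with order
$(K_1,K_2)$, $\PROB_X$-border $c_5/n$ and borders
$\delta_{i,k}\ge c_6/n^{c_7}$, and that the $f_k$ are $(p,C)$-smooth,
$p=q+s$, and bounded in absolute value by some $B$. Define $m_n$ as in
Section~\ref{se2} with a $2$-admissible $\sigma$,
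$\alpha_n=c_1n^{c_2}$, $\beta_n=c_3\log n$ and
\begin{equation}\label{eq:size}
L\ge K_1+d^*+q+1,\qquad r\ge d+4,\qquad c_2>5c_7+10 .
\end{equation}
Then there is a constant $c_8$, independent of $n$, such that for $n\ge2$
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le
c_8\left(\frac{(\log n)^3}{n}\right)^{\frac{2p}{2p+d^*}}.
\]
\end{theorem}

\begin{remark}\label{re1}
This contains Theorem 1 of \citet{KKL22}. There $M\ge\max\{q,1\}$ is an
integer, $c_1$ and $c_2$ are sufficiently large, and
\[
L=3K_1+d(M+2)-1,\qquad r=2^{M-1}\cdot16+\sum_{k=2}^M2^{M-k+1}+d+5 .
\]
These values satisfy \eqref{eq:size}, because $3K_1-1\ge K_1+1$ and
$d(M+2)\ge d^*+q$. The bound asserted there for $n>7$ is
\[
c_8\,(\log n)^3\,2^{K_1}K_2\,n^{-\frac{2p}{2p+d^*}},
\]
which is larger than ours. In both statements $c_8$ is independent of
$n$ but may depend on the other parameters, including $K_1$ and $K_2$.
Since our power of $\log n$ is smaller, their bound holds for large $n$
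even with $c_8=1$.
\end{remark}

\begin{remark}\label{re2}
\citet{KKL22} do not specify the base of the logarithm. It matters only
in $\Pn$. Their proof uses that $\Pn$ reaches $n$, which is why we take
base $2$. With base $e$ our proof is unchanged if
$d^*/(2p+d^*)\le\ln2$. Otherwise no bound of this order can hold
uniformly over the class. Indeed, by Lemma~\ref{le2} the possible values
of $m_n$ then have a $1/n$-cover of log-cardinality
$O(n^{\ln2}\log n)$. For $X$ uniform on $Q$, the usual bump construction
\citep[cf.][Section 2.6]{Tsy09} gives $\exp(c\,\epsilon^{-d^*/p})$
uniformly bounded $(p,C)$-smooth functions of $d^*$ variables at mutual
$L_2$ distance at least $\epsilon$, for some $c>0$ and all small
$\epsilon$. For one of them the $L_2$ error is therefore at least of
order $(n^{\ln2}\log n)^{-2p/d^*}$.
\end{remark}

\noindent\emph{Outline of the proof of Theorem~\ref{th1}.}
With $M^*$ subnetworks the estimation error is $O(M^*(\log n)^3/n)$
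(Section~\ref{appA}). One subnetwork approximates any product of at most
$L-1$ neurons and coordinates (Section~\ref{appB}). By \eqref{eq:idea},
a linear combination of $O(h^{-d^*})$ such products approximates $m$
with $L_2$ error $O(h^{2p}+1/n)$, and it remains to choose $h$
(Section~\ref{appC}).

\newpage
\appendix
\begin{center}
{\Large\bfseries Supplementary material}
\end{center}

\noindent
The assumptions of Theorem~\ref{th1} are in force throughout. By
\eqref{eq:sandwich} we have $|m|\le K_2B$ on $S$, so the $L_2$ error of
$m_n$ never exceeds $(\beta_n+K_2B)^2$. Any bounded range of $n$ can
therefore be absorbed into $c_8$. From now on $n$ is large, and in
particular $\alpha_n\ge1$ and $\beta_n\ge\max\{1,K_2B\}$.

\section{An error bound for sparse neural network regression estimates}
\label{appA}

The first lemma will serve for both the learning and the testing step.

\begin{lemma}\label{le1}
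Let $\G$ be a set of continuous functions with $N=\Nu(1/n,\G)<\infty$.
Let $\tilde g\in\G$ minimize over $\G$, up to $1/n$, the empirical $L_2$
risk on $\nu$ independent copies of $(X,Y)$, where $n/3\le\nu\le n$.
Then
\[
\EXP\|T_{\beta_n}\tilde g-m\|_X^2\le6\inf_{g\in\G}\|g-m\|_X^2
+O\Bigl(\frac{(\log n)^2(1+\log N)}{n}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta_n$, $\hat g=T_\beta\tilde g$ and $\bar Y=T_\beta Y$.
We have $\ind\{|Y|>\beta\}\le e^{c_4(Y^2-\beta^2)/2}$, and
$e^{-c_4\beta^2/2}$ decays faster than any power of $n$. So
\eqref{eq:tail} gives
\[
\PROB\{|Y|>\beta\}=O(n^{-2}),\qquad \rho:=\EXP|Y-\bar Y|^2=O(1/n).
\]
Put $W(g)=|\bar Y-g(X)|^2-|\bar Y-m(X)|^2$, let $W_\nu(g)$ be its
average over the sample, and set $V(g)=\frac14\|g-m\|_X^2-W_\nu(g)$.
Then
\begin{equation}\label{eq:split}
\|\hat g-m\|_X^2=4W_\nu(\hat g)+4V(\hat g).
\end{equation}
Since $\EXP\{Y\mid X\}=m(X)$,
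\begin{equation}\label{eq:mean}
\bigl|\EXP W(g)-\|g-m\|_X^2\bigr|
=2\bigl|\EXP\{(g(X)-m(X))(Y-\bar Y)\}\bigr|
\le\tfrac12\|g-m\|_X^2+2\rho .
\end{equation}

To bound the first term of \eqref{eq:split}, fix $g\in\G$. If all
$|Y_i|\le\beta$, truncating $\tilde g$ does not increase its empirical
risk, so $W_\nu(\hat g)\le W_\nu(g)+1/n$. This event fails with
probability $O(1/n)$, and $W_\nu(\hat g)\le W_\nu(g)+4\beta^2$ holds
always. Hence by \eqref{eq:mean}
\[
\EXP W_\nu(\hat g)\le\tfrac32\|g-m\|_X^2+O(\beta^2/n).
\]

For the second term, consider any fixed $g$ with $|g|\le\beta$. Then
$|W(g)|\le4\beta|g(X)-m(X)|\le8\beta^2$. Let $\lambda=1/(64\beta^2)$.
From $e^{-u}\le1-u+u^2$ for $|u|\le1$ and from \eqref{eq:mean} we get
\[
\EXP e^{-\lambda W(g)}
\le1-\lambda\EXP W(g)+16\lambda^2\beta^2\|g-m\|_X^2
\le\exp\bigl(-\tfrac\lambda4\|g-m\|_X^2+2\lambda\rho\bigr).
\]
By independence, $\EXP e^{\nu\lambda V(g)}\le e^{2\nu\lambda\rho}$. Let
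$g_1,\dots,g_N$ be the centers of a $1/n$-cover of $\G$, truncated at
$\beta$. One of them is within $1/n$ of $\hat g$ on $Q$, so
$V(\hat g)\le\max_jV(g_j)+5\beta/n$. Jensen's inequality yields
\[
\EXP V(\hat g)
\le\frac1{\nu\lambda}\ln\sum_{j=1}^N\EXP e^{\nu\lambda V(g_j)}
+\frac{5\beta}n
\le\frac{64\beta^2\ln N}{\nu}+2\rho+\frac{5\beta}n .
\]
Inserting the two bounds into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{lemma}\label{le2}
For $M^*\le 2n$ we have
$\log\Nu\bigl(1/n,\Fs{M^*,L,r,\alpha_n}\bigr)=O(M^*\log n)$.
\end{lemma}

\begin{proof}
Round every weight towards zero to a multiple of $\eta>0$. Let $e_j$ be
the largest resulting change on $Q$ of a neuron in layer $j$, with
$e_0=0$. An affine map in a subnetwork has at most $r$ inputs, each
bounded by $A$. So the components of the map that follows layer $j$
change by at most $r\alpha_ne_j+(r+1)A\eta$. Since $\sigma$ is
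Lipschitz, induction gives $e_j=O(\alpha_n^{j-1}\eta)$. Thus each
subnetwork changes by $O(\alpha_n^L\eta)$. It is also bounded by
$(r+1)\alpha_n$, so the whole network changes by
$O(M^*\alpha_n^{L+1}\eta)$. This is at most $1/n$ for $\eta=n^{-c}$ with
a suitable constant $c$. There are $O(M^*)$ weights, and after rounding
each has $n^{O(1)}$ possible values.
\end{proof}

\section{Approximation properties of neural networks}\label{appB}

Put $A'=\sqrt d\,A+3$ and let $R\ge1$. By a \emph{factor} we mean the
constant $1$, a coordinate $x^{(v)}$, or a neuron $\sigma(R(b-a^Tx))$
with $\|a\|\le1$ and $|b|\le A'$.

\begin{lemma}\label{le3}
For any factors $g_1,\dots,g_{L-1}$ there is a network in
$\F(L,r,O(R^5))$ which differs from $g_1\cdots g_{L-1}$ by $O(1/R)$,
uniformly on $Q$.
\end{lemma}

\begin{proof}
Let $t=t_\sigma$, $\tau=R^{-2}$ and
\begin{align*}
\phi(u)&=\frac{\sigma(t+\tau u)-\sigma(t)}{\tau\,\sigma'(t)},\\
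\psi(u,v)&=\frac{\sigma(t+\tau u+\tau v)-\sigma(t+\tau u)
-\sigma(t+\tau v)+\sigma(t)}{\tau^2\,\sigma''(t)}.
\end{align*}
By the mean value theorem, $\phi(u)=u\,\sigma'(t_1)/\sigma'(t)$ and
$\psi(u,v)=uv\,\sigma''(t_2)/\sigma''(t)$ with $t_1$ and $t_2$ within
$\tau(|u|+|v|)$ of $t$. Both $\sigma'$ and $\sigma''$ are Lipschitz, so
on bounded sets
\begin{equation}\label{eq:quot}
\phi(u)=u+O(\tau),\qquad\psi(u,v)=uv+O(\tau).
\end{equation}

Each layer will hold a copy $\xi_j$ of the input, a partial product
$y_j$ and the next factor $z_j$. Put $g_L=1$ and
$(\xi_0,y_0,z_0)=(x,1,1)$. For $j=1,\dots,L$ define, with $\phi$ acting
componentwise,
\[
\xi_j=\phi(\xi_{j-1}),\qquad y_j=\psi(y_{j-1},z_{j-1}),\qquad
z_j=\begin{cases}
g_j(\xi_{j-1})&\text{if $g_j$ is a neuron,}\\
g_j(\xi_j)&\text{otherwise.}
\end{cases}
\]
Every factor is bounded by $A$ on $Q$ and has Lipschitz constant $O(R)$
on $\R^d$, and $R\tau=1/R$. Hence \eqref{eq:quot} and induction on $j$
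show that for $x\in Q$ all these quantities are $O(1)$ and
\[
\xi_j=x+O(\tau),\qquad z_j=g_j(x)+O(1/R),\qquad
y_j=\prod_{i<j}g_i(x)+O(1/R).
\]

It remains to see that $y_L$ is a network of the stated size. Step $j$
applies an affine map with coefficients $O(R)$, then $\sigma$ to at most
$d+3+1\le r$ numbers, then an affine map with coefficients
$O(\tau^{-2})=O(R^4)$. Merge adjacent affine maps and give unused
neurons the weights zero. This gives $L$ hidden layers with weights
$O(R^5)$.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{appC}

Set
\[
h=\Bigl(\frac{(\log n)^3}{n}\Bigr)^{\frac1{2p+d^*}},\qquad
\delta=\min\{h,\,c_6n^{-c_7}\},\qquad R=n^{c_7+2}.
\]
For large $n$ we have $1/n\le h\le1$. Moreover $h^{-d^*}=o(n)$ and
$1/(R\delta)=O(1/n)$. We proceed in four steps.

\medskip
\noindent\emph{First step: a piecewise Taylor polynomial with displaced
hyperplanes.}
Let $\Gamma=h\Z^{d^*}\cap[-A-2,A+2]^{d^*}$, so that
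$|\Gamma|=O(h^{-d^*})$. The cubes $u+(0,h]^{d^*}$, $u\in\Gamma$, are
disjoint and cover $[-A-1,A+1]^{d^*}$. Let $\pi_{k,u}$ be the Taylor
polynomial of $f_k$ of total degree $q$ at $u$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|f_k(y)-\pi_{k,u}(y)|=O(\|y-u\|^p)\qquad(y\in\R^{d^*}).
\end{equation}
In particular $\pi_{k,u}=O(1)$ on $[-A,A]^{d^*}$. All norms on the
polynomials of degree at most $q$ are equivalent, so the coefficients of
$\pi_{k,u}$ in the monomial basis are $O(1)$ too.

To keep the weights bounded, put $\bar b_{i,k}=T_{A'}b_{i,k}$. For
displacements $z\in\R^{K_1}$ and $\bar z\in\R^{d^*}$ define
\[
H(x,z,\bar z)=\sum_{k=1}^{K_2}\sum_{u\in\Gamma}\pi_{k,u}(x_{J_k})\,
\ind\bigl\{x_{J_k}+\bar z\in u+(0,h]^{d^*}\bigr\}
\prod_{i=1}^{K_1}\ind\bigl\{a_{i,k}^Tx+z^{(i)}\le\bar b_{i,k}\bigr\}.
\]
For each $k$ at most one $u$ contributes. Therefore
\begin{equation}\label{eq:bounded}
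H(x,z,\bar z)=O(1)\qquad\text{for $x\in Q$ and all $z,\bar z$.}
\end{equation}
Call $(z,\bar z)$ \emph{small} if all its coordinates lie in
$[-\delta,\delta]$. We claim that
\begin{equation}\label{eq:accurate}
H(x,z,\bar z)=m(x)+O(h^p)\qquad
\text{for $x\in S\setminus\Delta$ and small $(z,\bar z)$.}
\end{equation}
Indeed, $|a_{i,k}^Tx+z^{(i)}|<A'$, so the product over $i$ does not
change when $\bar b_{i,k}$ is replaced by $b_{i,k}$. Since
$\delta\le\delta_{i,k}$, it lies between $\ind_{P_k^-}(x)$ and
$\ind_{P_k^+}(x)$. These two numbers agree because $x\notin\Delta$.
Furthermore, for each $k$ exactly one of the cubes contains
$x_{J_k}+\bar z$, and its corner $u$ satisfies
$\|x_{J_k}-u\|\le2\sqrt{d^*}\,h$. By \eqref{eq:taylor},
\[
H(x,z,\bar z)=\sum_{k=1}^{K_2}f_k(x_{J_k})\,\ind_{P_k^-}(x)+O(h^p),
\]
and by \eqref{eq:sandwich} the sum equals $m(x)$.

\medskip
\noindent\emph{Second step: averaging over the displacements.}
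By Definition~\ref{de3}, $y\mapsto\sigma(Ry)$ is a distribution
function. Let $(Z,\bar Z)$ have $K_1+d^*$ independent coordinates with
this distribution, and put
\[
G(x)=\EXP H(x,Z,\bar Z).
\]
By condition (iii) of Definition~\ref{de3}, $(Z,\bar Z)$ fails to be
small with probability at most $2(K_1+d^*)/(R\delta)=O(1/n)$. So
\eqref{eq:bounded} and \eqref{eq:accurate} show that $G-m$ is $O(1)$ on
$S$ and $O(h^p+1/n)$ on $S\setminus\Delta$. Since
$\PROB_X(\Delta\cap S)\le c_5/n$,
\begin{equation}\label{eq:G}
\|G-m\|_X^2=O(h^{2p}+1/n).
\end{equation}

\medskip
\noindent\emph{Third step: from $G$ to a network.}
By independence and \eqref{eq:idea},
\begin{align*}
G(x)=\sum_{k=1}^{K_2}\sum_{u\in\Gamma}\pi_{k,u}(x_{J_k})
&\prod_{v=1}^{d^*}\Bigl[\sigma\bigl(R(u^{(v)}+h-x_{J_k}^{(v)})\bigr)
-\sigma\bigl(R(u^{(v)}-x_{J_k}^{(v)})\bigr)\Bigr]\\
\times&\prod_{i=1}^{K_1}\sigma\bigl(R(\bar b_{i,k}-a_{i,k}^Tx)\bigr).
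\end{align*}
Expand the polynomials and the brackets. This writes $G$ as a linear
combination, with coefficients $O(1)$, of $I=O(h^{-d^*})$ products of at
most $q+d^*+K_1\le L-1$ factors. Fill up each product with factors $1$
and replace it by its network from Lemma~\ref{le3}. The resulting
function $g$ differs from $G$ by $O(I/R)=O(1/n)$ on $Q$. Its weights are
$O(R^5)=O(n^{5c_7+10})$, hence bounded by $\alpha_n$ for large $n$.

Since $I=o(n)$, for large $n$ there is an $M^*\in\Pn$ with
$I\le M^*\le2I$. Then $g\in\Fs{M^*,L,r,\alpha_n}$, and by \eqref{eq:G}
\begin{equation}\label{eq:approx}
\|g-m\|_X^2=O(h^{2p}+1/n).
\end{equation}

\medskip
\noindent\emph{Fourth step: the error of the estimate.}
Both $n_l$ and $n_t$ lie in $[n/3,n]$. Condition on the learning data,
and apply Lemma~\ref{le1} to the testing data and the
$\lceil\log n\rceil$ candidates for $m_n$, which are already truncated
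at $\beta_n$. For the $M^*$ of the third step this gives
\[
\EXP\|m_n-m\|_X^2\le6\,\EXP\|m_{n_l,M^*}-m\|_X^2
+O\Bigl(\frac{(\log n)^3}{n}\Bigr).
\]
Now apply Lemma~\ref{le1} to the learning data and
$\Fs{M^*,L,r,\alpha_n}$. With Lemma~\ref{le2} and \eqref{eq:approx} we
obtain
\[
\EXP\|m_n-m\|_X^2
=O\Bigl(h^{2p}+h^{-d^*}\,\frac{(\log n)^3}{n}\Bigr).
\]
By the choice of $h$, both terms equal
$\bigl((\log n)^3/n\bigr)^{2p/(2p+d^*)}$. \qed

\end{document}
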